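# BEYOND TWO CIRCUITS: A CUBE-ROOT LAW FOR COMMUNICATION IN CONVEX PIPELINE TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

COMPASS trains across slow pipeline links with two circuits: a fast one that keeps the leading eigenvectors of the activation covariance, and a dense anchor. We determine how much *any* codec can gain from that covariance in a two-stage model with an $L$-smooth convex loss and exact gradients. The optimal $T\times H$ activations have Gram matrix at most a known $C$. The downstream stage evaluates only points chosen upstream, and the token count $T$ is large relative to the width, the number of passes and the required accuracy. For every $C$, we find the optimal tradeoff between bits and error up to absolute constants. Once the budget exceeds a constant number of bits per activation, error $\varepsilon$ costs $\Theta\big(T\sqrt{L/\varepsilon}\,(\operatorname{tr}C^{1/3})^{3/2}\big)$ bits. The lower bound covers all randomized, adaptive codecs with unlimited memory. Drawing a random rank at each pass attains it, while the best two-circuit scheme in the fixed eigenbasis loses a factor $\Theta(\sqrt H)$ on the worst spectrum. As a special case, for condition numbers $\kappa$ above an absolute constant, optimization from compressed gradients in dimension $d$ needs $\Omega(d\sqrt\kappa\log(1/\varepsilon))$ bits if it uses at most a small multiple of $d/\kappa$ gradient evaluations.

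## 1 INTRODUCTION

When a model is split across machines joined by Internet links, the activations and gradients crossing each boundary dominate the cost of training. COMPASS (Anonymous, 2027) builds on the two-circuit design of Ramasinghe et al. (2026) to reduce this traffic. A dense anchor estimates the activation covariance, and a fast circuit transmits only the leading $r$ of its $H$ eigendirections. Each fast pass is then $H/r$ times cheaper.

Cheaper passes need not make training cheaper, since more of them may be required. We ask how many bits must cross the boundary in total when the covariance is known and the codec is unrestricted. We study this question for two stages, a smooth convex loss and sufficiently many tokens (Section 3).

Our main result is a lower bound for every covariance. It makes no assumption on how messages are formed from the observed gradients, so it covers projections, signs, quantization, error feedback and entropy coding, in any combination. On our hard instances, the progress that one exact gradient makes in one eigendirection costs $\Omega(1)$ bits per token on average. Coding jointly across directions or passes saves only a constant factor.

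The bound is attained by truncating in the COMPASS basis at a *random* rank. Without strong convexity, each active direction should be sent at a frequency proportional to the cube root of its eigenvalue. Two circuits offer only two frequencies. We show that this loses a factor of order $\sqrt H$ on some spectra, and never more.

## 2 RELATED WORK

**Pipeline compression.** Boundary traffic has been reduced through cached activation differences (Wang et al., 2022), random masks (Ramasinghe et al., 2026) and learned subspaces (Janson et al., 2026). The convergence bound of COMPASS assumes that the codec retains enough gradient signal. It does not relate total communication to the covariance.

**Lower bounds with compressed gradients.** The closest result is due to He et al. (2023), who show that unbiased compression alone does not improve on the total cost of accelerated gradient descent. Their bound selects a worst-case compressor and applies to linear-span algorithms, so it leaves room for a well-designed codec. The bandwidth lower bounds of Tyurin (2026) also restrict both compressors and algorithms. Bounds for unrestricted messages rely on gradient noise (Acharya et al., 2021) or have the form $d\log(1/\varepsilon)$, with no factor for the condition number (Tsitsiklis & Luo, 1987; Alistarh & Korhonen, 2020). Basu et al. (2025) prove quadratic bounds for convex feasibility with coordinate or inner-product queries. Dereziński et al. (2026) show that positive definite systems need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ matrix-vector products, without counting bits. To our knowledge, the product $d\sqrt\kappa\log(1/\varepsilon)$ was not known to be necessary for arbitrary gradient codecs.

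**Techniques.** We expose a Wishart matrix one query at a time, following Braverman et al. (2020). The new step groups queries into intervals and bounds the number of intervals by the transcript length. Our upper bound combines known tools: accelerated coordinate descent with cube-root sampling (Qu & Richtárik, 2016), random truncation (Rippel et al., 2014), unbiased rounding (Alistarh et al., 2017) and restarts.

## 3 PRELIMINARIES: TRAINING ACROSS ONE BOUNDARY

The upstream stage controls $T$ hidden states $h\in\mathbb R^{T\times H}$, as an embedding table does. The downstream stage evaluates a loss $F(h)$. Both know a matrix $C$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_H>0$, which plays the role of the anchor's covariance. We work in its eigenbasis and write $h_i$ for column $i$.

Let $\mathcal F$ contain the functions that are $L$-smooth and $\mu$-strongly convex in the Frobenius norm and have a minimizer with
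$$h^{\star\top}h^\star\preceq C .$$
Put $s=\sqrt{L/\mu}$. Throughout, either $\mu=0$ and $s=\infty$, or $\mu>0$ and $s\ge384$.

**General protocols.** A protocol has a shared random seed and at most $P$ passes. In each pass, the upstream stage chooses $h$ from the seed and earlier messages. The downstream stage receives $h$ for free and observes $F(h)$ and $\nabla F(h)$. Its reply is any measurable function of the seed and *all* its observations. Replies come from a prefix-free binary code, which may depend on the seed and earlier messages. Finally, the upstream stage outputs $\hat h$. We write $B$ for the total number of bits sent and $\Delta=F(\hat h)-\min F$.

With $H=1$, this is ordinary optimization from compressed gradients in dimension $T$. The encoder cannot evaluate points of its own choosing, as it does in Lin et al. (2022).

**Circuit protocols.** An *$m$-circuit protocol* fixes ranks $1\le r_1\le\dots\le r_m=H$. Each pass selects a point $h$ and a rank $r_j$, adaptively and possibly at random. It returns only the first $r_j$ columns of $\nabla F(h)$, exactly, and costs $Tr_j$ values. The case $m=2$ idealizes COMPASS with a fixed basis. It allows any optimizer, removes anchor delay and makes traffic between the circuits free.

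## 4 METHOD

### 4.1 ALLOCATING PASSES TO DIRECTIONS

A level $\theta>0$ sets the tradeoff between bits and error, as in reverse water-filling. Define
$$u_i=(L\lambda_i/\theta)^{1/3},\qquad \bar u_i=\max\{1,\min\{u_i,s\}\},\qquad \varphi(u)=s\log(1+u/s),$$
with $\varphi(u)=u$ when $s=\infty$. The error and the bits per token at this level will be of order
$$\mathcal E(\theta)=\theta\sum_i\min\{u_i^3,\,u_i,\,s\},\qquad \mathcal N(\theta)=\sum_{i:\,u_i\ge1}\varphi(u_i).\tag{1}$$
Directions with $u_i<1$ are never sent. If $u_1<1$, the method outputs zero.

### 4.2 RANDOM-RANK ACCELERATION

A *block* takes a start $x_0=z_0$ and target counts $\nu_1\ge\dots\ge\nu_H\ge0$. Let $R=\lceil\nu_1\rceil$ and $p_i=\nu_i/R$. At pass $t=0,\dots,R-1$, the stages draw a rank that is at least $i$ with probability $p_i$. The downstream stage rounds and sends the columns of $\nabla F(y_t)$ up to that rank. With $\hat G_t$ the result padded by zeros, the iterates are
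$$y_t=\frac{t\,x_t+2z_t}{t+2},\qquad x_{t+1}=y_t-\frac{\hat G_t}{2L},\qquad z_{t+1}=z_t-\frac{t+1}{8L}\hat G_t\operatorname{diag}(p).\tag{2}$$
The block returns $x_R$. Both stages can maintain these iterates, so no forward messages are needed.

To round a column $g$, let $\eta_0=\sqrt{L\theta/(RHT)}$. Take the least integer $q\ge0$ with $\eta=2^q\eta_0\ge\|g\|/\sqrt T$. Round each entry without bias to an adjacent multiple of $\eta$, and send $q$ and the resulting integers.

### 4.3 RESTARTS

Let $u_{ij}=2^{-j}u_i$, and let $j_0$ be the least $j\ge0$ with $u_{1j}\le s$. For $j=j_0,\dots,0$, run a block with $\nu_i=32\min\{u_{ij},s\}$ if $u_{ij}\ge1$ and $\nu_i=0$ otherwise. Its start keeps the columns of the previous output that have $u_{ij}>s$, and is zero elsewhere. The first block thus starts at zero. When $\mu=0$ it is the only block.

## 5 ANALYSIS

Below, $c>0$ is a small absolute constant and $c_0$ is a large one. Appendices A–C contain the proofs.

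**Theorem 1 (All codecs).** *Let $\theta>0$, $P\ge1$ and $T\ge c_0\bar u_1^2(P+H)$. For every protocol with at most $P$ passes, there is a quadratic $F\in\mathcal F$ on which*
$$\mathbb E\Delta+\theta\,\frac{\mathbb EB}{T}\ \ge\ c\,\big(\mathcal E(\theta)+\theta\,\mathcal N(\theta)\big).$$

**Theorem 2 (Random rank).** *Let $\theta>0$, $P=\lceil132\varphi(u_1)\rceil$ and $T\ge P+H$. For every $F\in\mathcal F$, the method of Section 4 uses at most $P$ passes and satisfies*
$$\mathbb E\Delta\le\mathcal E(\theta),\qquad \mathbb EB\le c_0T\,\mathcal N(\theta).$$

Thus Eq. (1) traces the optimal tradeoff, up to constants on both axes. For closed forms, let $B^\star(\varepsilon)$ be the least worst-case $\mathbb EB$ among $P$-pass protocols with $\mathbb E\Delta\le\varepsilon$ on all of $\mathcal F$. Put $\Psi=(\operatorname{tr}C^{1/3})^{3/2}$.

**Corollary 3.** *(a) Let $\mu=0$ and $N=\sqrt{L/\varepsilon}\,\Psi$. Then $B^\star(\varepsilon)=\Theta(TN)$ whenever*
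$$N\ge c_0H,\qquad P\ge c_0N,\qquad T\ge c_0N^2(P+H).\tag{3}$$

*(b) Let $\mu>0$, $\varepsilon\le c\mu H\lambda_H$, $P\ge c_0s\log(\mu H\lambda_1/\varepsilon)$ and $T\ge c_0s^2(P+H)$. Then*
$$B^\star(\varepsilon)=\Theta\Big(T\sqrt{L/\mu}\;\log\det(\mu HC/\varepsilon)\Big).$$

*Neither lower bound needs the lower limit on $P$.*

For a list of ranks $\mathbf r$, let $\bar r_i$ be the smallest rank in the list that is at least $i$. Put $\Psi_{\mathbf r}=(\sum_i\bar r_i^2\lambda_i)^{1/2}$.

**Theorem 4 (Circuits).** *Let $\mu=0$, and suppose $N=\sqrt{L/\varepsilon}\,\Psi_{\mathbf r}$ satisfies Eq. (3). Among $P$-pass $m$-circuit protocols with ranks $\mathbf r$ and $\mathbb E\Delta\le\varepsilon$ on $\mathcal F$, the least worst-case expected cost lies between $cTN$ and $3mTN$ values. Moreover,*
$$\frac{H^{1/m}}{6(m+1)^{3/2}}\ \le\ \sup_C\ \min_{\mathbf r}\frac{\Psi_{\mathbf r}}{\Psi}\ \le\ H^{1/m}.\tag{4}$$

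These results have three consequences. First, on some spectra the two-circuit design can be improved by a factor of order $\sqrt H$, even if its rank is tuned and each value is charged only one bit. No codec improves it by a larger order on any spectrum.

Second, rounding to a constant number of bits per transmitted value already achieves the optimum. Further coding, such as sending only sign changes, cannot improve the worst-case total beyond a constant factor.

Third, take $H=1$, $d=T$ and $\kappa=L/\mu$. Any gradient codec then needs $\Omega(d\sqrt\kappa\log(\mu\lambda_1/\varepsilon))$ bits, where $\lambda_1$ bounds the squared norm of the solution, provided $P+1\le d/(c_0\kappa)$. This is $\sqrt\kappa$ times the cost of describing the solution to squared error $\varepsilon/\mu$. Theorem 1 needs some limit on $P$: after $d+1$ silent passes, the encoder can identify a quadratic and send its minimizer directly.

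## 6 EXAMPLES

Table 1 evaluates the formulas for $\lambda_i=i^{-\alpha}$. Dense training has $\Psi_{\mathbf r}^2=H^2\operatorname{tr}C$. Two circuits have $\Psi_{\mathbf r}^2=r^2\sum_{i\le r}\lambda_i+H^2\sum_{i>r}\lambda_i$. For $\alpha>1$, the best order is attained at $r\asymp H^{2/(1+\alpha)}$.

**Table 1: Total communication for $\mu=0$.** Entries give the order in $H$, for fixed $\alpha$, in units of $T\sqrt{L/\varepsilon}$.

| Decay | Dense | Best two circuits | Best codec |
|---|---|---|---|
| $0\le\alpha<1$ | $H^{(3-\alpha)/2}$ | $H^{(3-\alpha)/2}$ | $H^{(3-\alpha)/2}$ |
| $1<\alpha<3$ | $H$ | $H^{2/(1+\alpha)}$ | $H^{(3-\alpha)/2}$ |
| $\alpha=3$ | $H$ | $H^{1/2}$ | $\log^{3/2}H$ |
| $\alpha>3$ | $H$ | $H^{2/(1+\alpha)}$ | $1$ |

For $\alpha<1$, no codec beats dense training by more than a constant. For every $\alpha>1$, two circuits give a polynomial saving, and a random rank gives a further polynomial saving.

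## 7 CONCLUSION

In the convex two-stage model with many tokens, the activation spectrum determines the optimal communication up to constants. A random truncation rank attains the optimum, and two fixed ranks can miss it by order $\sqrt H$. These are worst-case results with unoptimized constants. They do not cover nonconvex networks, minibatch noise or a drifting covariance, and they give no numerical verdict on the $128\times$ reduction reported for COMPASS.

## 8 AI USE STATEMENT

An AI model developed the results and wrote this paper. The proofs have not been machine-checked.

## REFERENCES

J. Acharya, C. Canonne, P. Mayekar, and H. Tyagi. Information-constrained optimization: Can adaptive processing of gradients help? arXiv:2104.00979, 2021.

D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

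D. Alistarh and J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

Anonymous. COMPASS: Anchor-guided communication for decentralized language model post-training. Under review at ICLR, 2027.

A. Basu, P. Kerger, and M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082, 2025.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

Y. He, X. Huang, and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.

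P. Janson, E. Oyallon, and E. Belilovsky. Learned subspace compression for communication-efficient pipeline parallelism. arXiv:2606.05484, 2026.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

C.-Y. Lin, V. Kostina, and B. Hassibi. Differentially quantized gradient methods. *IEEE Transactions on Information Theory*, 2022.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Z. Qu and P. Richtárik. Coordinate descent with arbitrary sampling I: Algorithms and complexity. *Optimization Methods and Software*, 2016.

S. Ramasinghe et al. Communication-efficient LLM adaptation over decentralized GPU meshes. arXiv:2609.14339, 2026.

O. Rippel, M. Gelbart, and R. Adams. Learning ordered representations with nested dropout. *ICML*, 2014.

J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.

A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

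J. Wang et al. Fine-tuning language models over slow networks using activation quantization with guarantees. *NeurIPS*, 2022.

## A LOWER BOUND FOR ALL CODECS

We place an independent random quadratic in each column. Every query exposes a fresh Gaussian vector. An interval of queries that correlates weakly with its own fresh vectors makes no more progress than a constant number of exact queries (Lemma 6). Ending such an interval costs $\Omega(T)$ bits on average (Lemma 8).

### A.1 SETUP

For matrices, $\|\cdot\|$ is the operator norm. We use three standard facts.

**(F1)** The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt p\pm(\sqrt q+t)$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). The case $q=1$ controls $\chi^2$ variables.

**(F2)** If a set has standard Gaussian measure at least $1/2$, a standard Gaussian vector is farther than $t$ from it with probability at most $e^{-t^2/2}$ (Ledoux, 2001).

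**(F3)** For a subspace $U$ with projector $\Pi_U$ and $M\ge\dim U$, let $\mathcal W(U,M)$ be the law of $\sum_{j\le M}\xi_j\xi_j^\top$ with independent $\xi_j\sim N(0,\Pi_U/T)$. Let $S$ have this law, and fix a unit $v\in U$. Write $\ell=Sv/\sqrt{v^\top Sv}=\rho v+\zeta$ with $\zeta\in U'=U\cap v^\perp$. Then $\rho$, $\zeta$ and $S-\ell\ell^\top$ are independent, with
$$T\rho^2\sim\chi^2_M,\qquad\zeta\sim N(0,\Pi_{U'}/T),\qquad S-\ell\ell^\top\sim\mathcal W(U',M-1).$$
Also $T/(v^\top S^{-1}v)\sim\chi^2_{M-\dim U+1}$, with the inverse taken on $U$ (Muirhead, 1982, Section 3.2).

**One column.** Fix a real $k\ge32$ and put $M=T+\lceil T/k\rceil$. Draw $A\sim\mathcal W(\mathbb R^T,M)$ and an independent uniform unit vector $b$. Let
$$f(z)=\tfrac12z^\top Az-\langle b,z\rangle .$$
Let $v_1,\dots,v_n$ be orthonormal, where $v_a$ is determined by $b$, by $Av_1,\dots,Av_{a-1}$ and by independent randomness.

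Starting from $S_0=A$, apply (F3) to $S_{a-1}$ and $v_a$. This defines $\ell_a=\rho_av_a+\zeta_a$ and $S_a=S_{a-1}-\ell_a\ell_a^\top$. The product $Av_a=\sum_{j\le a}\ell_j\langle\ell_j,v_a\rangle$ reveals nothing beyond $\ell_1,\dots,\ell_a$. By induction, given the history through step $a$,
$$S_a\sim\mathcal W(U_a,M-a),\qquad U_a=\{v_1,\dots,v_a\}^\perp .$$
Define residuals $b_a\in U_a$ by
$$b_0=b,\qquad y_a=\langle b_{a-1},v_a\rangle/\rho_a,\qquad b_a=b_{a-1}-y_a\ell_a .$$

Let $V$ and $Z$ have columns $v_a$ and $\zeta_a$. The matrix $J=Z^\top V$ is strictly upper triangular. We call an interval $I$ of indices *quiet* if the principal submatrix satisfies $\|J_{II}\|\le1/2$. Single indices are quiet.

Finally, let $\Xi$ be an auxiliary $n\times n$ upper triangular matrix with independent $N(0,1/T)$ entries on and above the diagonal. Put $\mathcal G=Z+V\Xi$. Given the history before step $a$, including earlier columns of $\Xi$, the column $g_a$ of $\mathcal G$ has law $N(0,I_T/T)$. Hence $\mathcal G$ has independent $N(0,1/T)$ entries, and
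$$\mathcal G^\top V=J+\Xi^\top.\tag{5}$$

### A.2 LEMMAS

Assume $T\ge c_1k^2(n+H)$ for a large absolute constant $c_1$.

**Lemma 5 (Regularity).** *With probability at least $1-1/(100H)$, the following hold for all $a$:*

1. *$I_T/(16k^2)\preceq A\preceq9I_T$.*
2. *$1\le\rho_a^2\le1+2/k$ and $\frac k2\|b_a\|^2\le b_a^\top S_a^{-1}b_a\le2k\|b_a\|^2$, the latter including $a=0$.*
3. *$\|\Xi\|\le1/(4k)$ and $Z^\top Z\succeq(1-1/k)I_n$.*
4. *$\sum_{j>a}\langle\zeta_j,b_a\rangle^2\le\|b_a\|^2/k^2$, including $a=0$.*

*Proof.* We apply (F1) $O(n)$ times with $t=\sqrt T/(100k)$. For large $c_1$, we have $\sqrt n+1\le t$, and the total failure probability $O(n)e^{-t^2/2}$ is at most $1/(100H)$.

Item 1 follows from $\sqrt{M/T}-1\ge0.4/k$ and $M\le2T$. For item 2, $T\rho_a^2\sim\chi^2_{M-a+1}$, so $\rho_a$ is within $0.02/k$ of $\sqrt{(M-a+1)/T}$. Also, (F3) gives $b_a^\top S_a^{-1}b_a=T\|b_a\|^2/\chi^2_{M-T+1}$ in conditional law, and $t\le\sqrt{M-T}/100$.

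For item 3, add and subtract an independent strictly lower triangular Gaussian matrix. This writes $\Xi$ as the average of two full Gaussian matrices, so $\|\Xi\|\le0.03/k$. The least singular value of $\mathcal G$ is at least $1-0.02/k$, so that of $Z=\mathcal G-V\Xi$ is at least $1-0.05/k$.

For item 4, the vectors $g_j$ with $j>a$ are independent of $b_a$. Thus $(\langle g_j,b_a\rangle)_{j>a}$ has norm at most $0.02\|b_a\|/k$. Replacing $g_j$ by $\zeta_j$ changes this vector by at most $\|\Xi\|\|b_a\|$. □

We call a column *regular* when these properties hold.

**Lemma 6 (Progress in quiet intervals).** *Suppose the column is regular and $\{1,\dots,a\}$ is partitioned into $w+1$ quiet intervals. Every $z\in\operatorname{span}(v_1,\dots,v_a)$ satisfies*
$$f(z)-\min f\ge\frac k8e^{-32w/k}.$$

*Proof.* Let $I=\{j+1,\dots,j'\}$ be quiet, and let $D=\operatorname{diag}(\rho_I)$. The residual recursion gives
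$$b_j-Z_Iy_I=b_{j'}+V_IDy_I.\tag{6}$$
Multiplying by $V_I^\top$ gives $V_I^\top b_j=(D+J_{II}^\top)y_I$. The diagonal of $D$ is at least $1$ and $\|J_{II}\|\le1/2$, so $\|y_I\|\le2\|b_j\|$.

The two terms on the right of Eq. (6) are orthogonal. By items 2–4,
$$\|b_{j'}\|^2=\|b_j-Z_Iy_I\|^2-\|Dy_I\|^2\ge\|b_j\|^2-\frac2k\|b_j\|\|y_I\|-\frac3k\|y_I\|^2\ge\Big(1-\frac{16}k\Big)\|b_j\|^2 .$$
Since $k\ge32$, we obtain $\|b_a\|^2\ge(1-16/k)^{w+1}\ge\frac12e^{-32w/k}$.

For any $x$, completing squares gives
$$f(x)+\tfrac12\sum_{j\le a}y_j^2=\tfrac12\sum_{j\le a}(\langle\ell_j,x\rangle-y_j)^2+\Big[\tfrac12x^\top S_ax-\langle b_a,x\rangle\Big].$$
The bracket depends only on the component of $x$ in $U_a$, and it vanishes at $z$. For any such component, the remaining component can make all the squares on the right zero, by solving a triangular system with diagonal $\rho_j>0$. Therefore
$$f(z)-\min f\ge\tfrac12b_a^\top S_a^{-1}b_a\ge\tfrac k4\|b_a\|^2 .\qquad\square$$

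**The instance.** Given $k_1,\dots,k_H\ge32$ with $T\ge c_1k_i^2(n+H)$, draw independent pairs $(A^{(i)},b^{(i)})$ as above. Set
$$F(h)=\frac L9\sum_i\Big[\tfrac12h_i^\top A^{(i)}h_i-\beta_i\langle b^{(i)},h_i\rangle\Big],\qquad\beta_i^2=\frac{\lambda_i}{64k_i^3}.\tag{7}$$

**Lemma 7 (Membership and error).** *Suppose $12k_i\le s$ for all $i$. With probability at least $0.98$, all columns are regular and $F\in\mathcal F$. On this event, suppose each $\hat h_i$ lies in the span of an initial segment of its column's queries that splits into $w_i+1$ quiet intervals. Then*
$$\Delta\ge\frac1{4608}\sum_i\frac{L\lambda_i}{k_i^2}e^{-32w_i/k_i}.\tag{8}$$

*Proof.* All columns are regular with probability at least $0.99$. The Hessian eigenvalues for column $i$ then lie in $[L/(144k_i^2),L]\subseteq[\mu,L]$. Items 1 and 2 give $\|A^{-1}b\|^2\le16k^2\,b^\top A^{-1}b\le32k^3$, so $\|h_i^\star\|^2\le\lambda_i/2$.

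By rotation invariance, the directions $h_i^\star/\|h_i^\star\|$ are distributed as the normalized columns of a $T\times H$ Gaussian matrix. By (F1), their Gram matrix is at most $2I_H$ with probability at least $0.99$. Hence $h^{\star\top}h^\star\preceq C$. Eq. (8) follows from Lemma 6, scaled by $L\beta_i^2/9$. □

Now run a general protocol on Eq. (7). We extend its encoder arbitrarily outside $\mathcal F$ and pad it to exactly $P$ passes with empty messages. Put $n=P+1$. Obtain $V^{(i)}$ by Gram–Schmidt from the $i$th columns of the $P$ query points and the output. When a vector is already in the span, add a new direction by a fixed rule.

The observations through pass $a$ are determined by the $b^{(i)}$ and the products $A^{(i)}v_j^{(i)}$ with $j\le a$. So the setup applies to all columns in parallel. Given the joint history, the remainders $S_a^{(i)}$ are independent. The matrices $\mathcal G^{(i)}$ are therefore independent of each other and of the seed.

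Split $\{1,\dots,n\}$ from left to right into maximal quiet intervals for column $i$. Let $w_i+1$ be their number.

**Lemma 8 (Bits per interval).** *Outside an event of probability $e^{-5}$, if all columns are regular then $\sum_iw_i\le100B/T$.*

*Proof.* Fix the seed. Each possible transcript $\pi$ determines matrices $V^{(i)}(\pi)$. For a fixed $\pi$, without conditioning on its occurrence, the tuple
$$Y(\pi)=\big(\mathcal G^{(i)\top}V^{(i)}(\pi)\big)_{i\le H}$$
has independent $N(0,1/T)$ entries. Let $\mathcal K$ be the set of tuples whose matrices all have operator norm at most $1/4$. By (F1), $Y(\pi)\in\mathcal K$ with probability at least $1/2$. By (F2), the Frobenius distance satisfies
$$\operatorname{dist}(Y(\pi),\mathcal K)^2\le2(|\pi|+5)/T,\tag{9}$$
except with probability $e^{-5}2^{-|\pi|}$. The transcripts are prefix-free, so $\sum_\pi2^{-|\pi|}\le1$. Outside an event of probability $e^{-5}$, Eq. (9) therefore holds for all $\pi$, including the realized transcript of length $B$.

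Take a nonfinal interval $I$ of some column, and let $I^+$ also include the next index. Maximality gives $\|J_{I^+I^+}\|>1/2$. The last row of this block is zero, so $\|J_{II^+}\|>1/2$. By Eq. (5), the same block of $\mathcal G^\top V$ has norm above $1/2-1/128$. It thus differs from that block of any element of $\mathcal K$ by more than $1/5$ in Frobenius norm.

Different intervals use disjoint rows, so Eq. (9) gives
$$\sum_iw_i\le50(B+5)/T\le50B/T+1/2 .$$
If $50B/T<1/2$, the integer on the left is zero. Otherwise it is at most $100B/T$. □

### A.3 MAIN RESULT

*Proof of Theorem 1.* Choose $k_i=\max\{32,\bar u_i/12\}$. Then $12k_i\le s$ and $\bar u_i/12\le k_i\le32\bar u_i$, so the lemmas apply for large $c_0$. Put $c_2=4608\cdot1024$. Since $L\lambda_i=\theta u_i^3$, Eq. (8) gives
$$c_2\Delta\ge\theta\sum_i\frac{u_i^3}{\bar u_i^2}e^{-384w_i/\bar u_i}\ge\theta\sum_i\big(\psi(u_i)-384w_i\big),$$
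where
$$\psi(u)=\begin{cases}u^3,&u<1,\\ u,&1\le u\le s,\\ s+3s\log(u/s),&u>s.\end{cases}$$
The second inequality is $e^x\ge1+x$ in each range. In the last range, we apply it with $x=3\log(u_i/s)-384w_i/s$.

We have $\psi(u)\ge\min\{u^3,u,s\}$ always, and $\psi(u)\ge\varphi(u)$ for $u\ge1$. Hence $\theta\sum_i\psi(u_i)\ge(\mathcal E+\theta\mathcal N)/2$. By Lemmas 7 and 8, with probability at least $0.97$ we have both $F\in\mathcal F$ and
$$\Delta+\theta B/T\ge(\mathcal E+\theta\mathcal N)/(2c_2).$$
By averaging, some fixed $F\in\mathcal F$ satisfies this inequality with probability at least $0.97$ over the seed. The left side is nonnegative, so taking expectations completes the proof. □

## B ANALYSIS OF RANDOM-RANK TRAINING

### B.1 LEMMAS

**Lemma 9 (One block).** *If $h^\circ$ agrees with $x_0$ on the columns with $\nu_i=0$, then*
$$\mathbb EF(x_R)-F(h^\circ)\le8L\sum_{\nu_i>0}\frac{\|x_{0,i}-h_i^\circ\|^2}{\nu_i^2}+\frac\theta4 .$$
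*Without rounding, the last term is absent.*

*Proof.* Let $\gamma_t=(t+1)/(8L)$ and $\Gamma_t=t(t+1)/(16L)$. Then $\Gamma_{t+1}=\Gamma_t+\gamma_t$, $\ \Gamma_{t+1}y_t=\Gamma_tx_t+\gamma_tz_t$ and $\gamma_t^2\le\Gamma_{t+1}/(4L)$. Put $D_t=\sum_{\nu_i>0}\|z_{t,i}-h_i^\circ\|^2/(2p_i^2)$.

Condition on the past, and write $G=\nabla F(y_t)$ and $\Lambda=\sum_ip_i\|G_i\|^2$. Rounding a column $g$ adds variance at most $T\eta^2/4\le\|g\|^2+T\eta_0^2$. Thus
$$\mathbb E\hat G_t=G\operatorname{diag}(p),\qquad\sigma^2:=\mathbb E\|\hat G_t\|_F^2\le2\Lambda+L\theta/R .$$
Smoothness, convexity and Eq. (2) give, in turn,
$$\mathbb EF(x_{t+1})\le F(y_t)-\frac{\Lambda}{2L}+\frac{\sigma^2}{8L},$$
$$\Gamma_{t+1}F(y_t)\le\Gamma_tF(x_t)+\gamma_tF(h^\circ)+\gamma_t\langle G,z_t-h^\circ\rangle,$$
$$\mathbb ED_{t+1}=D_t-\gamma_t\langle G,z_t-h^\circ\rangle+\gamma_t^2\sigma^2/2 .$$
So $\Gamma_t(F(x_t)-F(h^\circ))+D_t$ increases in expectation by at most $\Gamma_{t+1}(\sigma^2-2\Lambda)/(4L)\le\Gamma_R\theta/(4R)$. Sum over $t$ and divide by $\Gamma_R\ge R^2/(16L)$. Without rounding, $\sigma^2=\Lambda$. □

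**Lemma 10 (Communication).** *Under the assumptions of Theorem 2, the method uses at most $P$ passes and $O(T\mathcal N)$ expected bits.*

*Proof.* We may assume $u_1\ge1$, so that $u_{1j}\ge1$ in every block. Concavity gives
$$\varphi(u)-\varphi(u/2)\ge u\varphi'(u)/2\ge\min\{u,s\}/4 .$$
Telescoping yields $\sum_j\min\{u_{ij},s\}\le4\varphi(u_i)$. There are therefore at most $132\varphi(u_1)$ passes, and at most $128\mathcal N$ columns are sent in expectation.

The integers describing one column have absolute sum at most $\|g\|_1/\eta+T\le2T$. Their signs and unary magnitudes take at most $4T$ bits.

It remains to encode $q$. Let $\delta$ be the maximum of $\sqrt{H\lambda_1}$, $\|x_t-h^\star\|_F$ and $\|z_t-h^\star\|_F$. Since $\theta\le L\lambda_1$, we have $\|\hat G_t\|_F\le3\|G\|_F+\sqrt{L\theta}\le4L\delta$. A pass multiplies $\delta$ by at most $3P$, and a restart by at most $2$. Every gradient thus has Frobenius norm at most $(6P)^PL\sqrt{H\lambda_1}$. Together with $\log u_1\le\varphi(u_1)\le P$, this gives $q=O(P\log(2P)+\log H)$. So $q$ takes $O(\log(P+H))=O(T)$ bits. □

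### B.2 MAIN RESULTS

*Proof of Theorem 2.* If $u_1<1$, then $F(0)-\min F\le\frac L2\operatorname{tr}C\le\mathcal E(\theta)$. Otherwise let $\theta_j=8^j\theta$, so that $L\lambda_i=\theta_ju_{ij}^3$. Let $\Delta_j$ be the error after block $j$. We show by downward induction that $\mathbb E\Delta_j\le\mathcal E(\theta_j)$.

Let $h^\circ$ be $h^\star$ with the columns having $u_{ij}<1$ set to zero. Apply Lemma 9, bound $F(h^\circ)-\min F$ by smoothness, and use $\|h_i^\star\|^2\le\lambda_i$. On the retained columns, strong convexity bounds the total squared starting distance by $2\Delta_{j+1}/\mu$. We obtain
$$\mathbb E\Delta_j\le\frac{\theta_j}2\sum_{u_{ij}<1}u_{ij}^3+\frac{\theta_j}{128}\sum_{1\le u_{ij}\le s}u_{ij}+\frac{\mathbb E\Delta_{j+1}}{64}+\frac\theta4,$$
where the third term is absent for $j=j_0$.

The first two terms total at most $\mathcal E(\theta_j)/2$. The third is at most $\mathcal E(\theta_j)/8$, because $\mathcal E(8\theta_j)\le8\mathcal E(\theta_j)$. The last is at most $\mathcal E(\theta_j)/4$, because $u_{1j}\ge1$. This closes the induction, and Lemma 10 bounds the cost. □

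*Proof of Corollary 3.* (a) For $N'\ge2H$, the level $\theta=L\Psi^2/N'^3$ has $\sum_iu_i=N'$. Hence $N'/2\le\mathcal N\le N'$ and $\theta\mathcal N\le\mathcal E\le\theta N'$. Taking $N'=N$ in Theorem 2 gives the upper bound. Taking $N'=\sqrt{c/2}\,N$ makes $\varepsilon=c\theta N'/2$, and Theorem 1 gives $\mathbb EB\ge cTN'/2$.

(b) For $\varepsilon'\le\mu H\lambda_H$, the level $\theta=\varepsilon'/(sH)$ has $(u_i/s)^3=\mu H\lambda_i/\varepsilon'\ge1$. Thus $\mathcal E=\varepsilon'$ and
$$\mathcal N=s\sum_i\log\big(1+(\mu H\lambda_i/\varepsilon')^{1/3}\big).$$
Use $\varepsilon'=\varepsilon$ in Theorem 2. Use $\varepsilon'=\varepsilon/c$ in Theorem 1, which then gives $\mathbb EB\ge cT\mathcal N$. In both cases $\mathcal N=\Theta(s\log\det(\mu HC/\varepsilon))$. □

## C THE COST OF FIXED CIRCUITS

*Proof of Theorem 4.* **Upper bound.** Run one block from zero, without rounding, with $\nu_i=3N/\bar r_i$. Every nonzero rank drawn belongs to $\mathbf r$, and passes of rank zero need no query. Lemma 9 gives $\mathbb E\Delta\le8L\Psi_{\mathbf r}^2/(9N^2)<\varepsilon$. The expected cost is $T\sum_i\nu_i\le3mTN$.

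**Lower bound.** Put $N_0=cN\ge H$, and use Eq. (7) with $k_i=32N_0/\bar r_i$. Since $F$ is separable, a pass of rank below $i$ reveals nothing about $A^{(i)}$. We therefore advance the process of column $i$ only at passes of rank at least $i$ and at the output, then pad it to $P+1$ steps.

If the realized cost is $TX$, at most $X/\bar r_i$ passes reveal column $i$. Partition its steps up to the output into single indices, so that $w_i\le X/\bar r_i$. By Lemma 7 and averaging, some $F\in\mathcal F$ satisfies
$$\Delta\ge\frac{L\Psi_{\mathbf r}^2}{c_2N_0^2}e^{-X/N_0}=\frac{\varepsilon}{c_2c^2}e^{-X/N_0}$$
with probability at least $0.98$. If $\mathbb EX\le N_0$, then $X\le2N_0$ with probability at least $1/2$. This gives $\mathbb E\Delta\ge0.48e^{-2}\varepsilon/(c_2c^2)$, which exceeds $\varepsilon$ for small $c$.

**The gap on every spectrum.** Choose $r_j=\lfloor H^{j/m}\rfloor$, so that $\bar r_i\le H^{1/m}i$. Monotonicity gives $i\lambda_i^{1/3}\le\operatorname{tr}C^{1/3}$. Hence
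$$\Psi_{\mathbf r}^2\le H^{2/m}\sum_i(i\lambda_i^{1/3})^2\lambda_i^{1/3}\le H^{2/m}\Psi^2 .$$

**A spectrum attaining the gap.** Let $d_l=\lceil H^{l/m}\rceil$ for $l=0,\dots,m$, and set
$$\lambda_i^{1/3}=\sum_{l=0}^m\frac{\mathbf 1[i\le d_l]}{d_l}.$$
Then $\Psi=(m+1)^{3/2}$. For any $m$ ranks, two consecutive members of the $m+1$ indices $\lceil d_l/2\rceil$ have the same $\bar r$, say those for $l$ and $l+1$. Every $i$ with $\lceil d_l/2\rceil\le i\le d_l$ then has $\bar r_i\ge d_{l+1}/2$ and $\lambda_i\ge d_l^{-3}$. There are at least $d_l/2$ such indices, so
$$\Psi_{\mathbf r}^2\ge\frac{d_{l+1}^2}{8d_l^2}\ge\frac{H^{2/m}}{32}.$$
This proves Eq. (4). □
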